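# Sharp rates and confidence bounds for regularized regression with non-iid sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider least-square regularized regression from polynomially strongly mixing samples with drifting marginal distributions, the setting of Pan and Xiao (2009). We determine the minimax error in the kernel norm, up to constants, jointly in the sample size $m$, the noise level and the drift, for every mixing exponent $b>0$. The regularization scheme attains it. At a fixed noise level we also determine the minimax error at confidence $1-\delta$. Once $\delta$ exceeds a constant multiple of $m^{-b}$, this error is independent of $\delta$ for $b>1$ and logarithmic in $1/\delta$ for $b\le1$. Below another such multiple it does not tend to zero. A median of regularized estimators is optimal, whereas the scheme itself has polynomial tails for every choice of its parameter.

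*MSC:* 68T05; 62J02

*Keywords:* Regularized regression; Strong mixing; Non-identical distributions; Confidence bounds; Minimax rates

## 1. Introduction and main results

This paper asks how accurately, and with how much confidence, a regression function can be learned from observations that are neither independent nor identically distributed.

Let $K$ be a Mercer kernel on a compact metric space $(X,d)$. Denote its reproducing kernel Hilbert space by $\mathcal H_K$ and put $K_x=K(x,\cdot)$. As in Smale and Zhou (2009), the sample $\mathbf z=\{z_i=(x_i,y_i)\}_{i=1}^m$ has inputs $x_i$ with distributions $\rho_X^{(i)}$, and the conditional distribution $\rho_x$ of $y_i$ given $x_i=x$ does not depend on $i$. The target $f_\rho(x)=\int y\,d\rho_x(y)$ is estimated by

$$f_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\},\qquad\lambda>0.\tag{1.1}$$

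Dependence is measured by the strong mixing coefficients

$$\alpha(j)=\sup_k\ \sup\big\{|P(E\cap F)-P(E)P(F)|:E\in\sigma(z_i:i\le k),\ F\in\sigma(z_i:i\ge k+j)\big\}.$$

Stationarity is not assumed. Drift from a reference probability measure $\rho_X$ is measured in the dual of the Hölder space $C^s(X)$, which carries the norm $\|f\|_\infty+\sup_{x\ne u}|f(x)-f(u)|/d(x,u)^s$. For a probability measure $\nu$, define $T_\nu f=\int f(x)K_x\,d\nu(x)$ on $\mathcal H_K$, and put $T=T_{\rho_X}$.

Fix $a,b,\kappa_s>0$, $0<s\le1$ and $\frac12<r\le\frac32$, and write $\theta=r-\frac12$. Constants, including those in $\lesssim$ and $\asymp$, depend only on these numbers.

**Definition 1.** For $0\le\sigma\le1$ and $\varepsilon\ge0$, the class $\mathcal P_m(\sigma,\varepsilon)$ consists of all models (space, kernel, reference measure and sampling process) such that

$$K(x,x)\le1,\qquad\|K_x-K_u\|_K\le\kappa_s\,d(x,u)^s,\tag{1.2}$$

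$$\alpha(j)\le aj^{-b}\ \ (j\ge1),\qquad\frac1m\sum_{i=1}^m\|\rho_X^{(i)}-\rho_X\|_{(C^s(X))^*}\le\varepsilon,\tag{1.3}$$

$$f_\rho=T^\theta h\ \text{ with }\|h\|_K\le1,\qquad|y_i-f_\rho(x_i)|\le\sigma\ \text{ a.s.}\tag{1.4}$$

An *estimator* may use the sample, the kernel and all numerical parameters, but not $\rho_X$.

The first part of (1.4) is the usual regularity condition $f_\rho=L_{K,\rho_X}^rg_\rho$ with $\|g_\rho\|_{L^2_{\rho_X}}\le1$. After rescaling the kernel and the outputs, every model in Theorem 1 of Pan and Xiao (2009) lies in $\mathcal P_m(1,\varepsilon)$ with $\varepsilon=O(1/m)$.

For real $n\ge1$ set

$$\eta_n=n^{-\frac b{b+1}},\qquad\omega_n=\begin{cases}\eta_n,&b<1,\\ \sqrt{\log(en)/n},&b=1,\\ n^{-1/2},&b>1,\end{cases}$$

so that $\eta_n\le\omega_n\le1$, and define

$$\Psi(n,\sigma,\varepsilon)=\varepsilon^\theta+\eta_n^\theta+\omega_n+(\sigma\omega_n)^{\frac\theta{1+\theta}}.$$

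All upper bounds below hold for every $\varepsilon\ge0$. In lower bounds we assume $\varepsilon\le1$.

**Theorem 1.** *For every model in $\mathcal P_m(\sigma,\varepsilon)$ and every $\lambda>0$,*

$$\mathbb E\|f_{\mathbf z,\lambda}-f_\rho\|_K\lesssim\varepsilon^\theta+\eta_m^\theta+\omega_m+\lambda^\theta+\frac{\sigma\omega_m}\lambda.\tag{1.5}$$

*Moreover,*

$$\inf_{\hat f}\sup_{\mathcal P_m(\sigma,\varepsilon)}\mathbb E\|\hat f-f_\rho\|_K\asymp\Psi(m,\sigma,\varepsilon),$$

*and (1.1) attains this order with $\lambda=\eta_m+(\sigma\omega_m)^{1/(1+\theta)}$.*

For $\varepsilon=O(1/m)$, the two extreme noise levels compare with the earlier theorem as follows.

| | $b<1$ | $b=1$ | $b>1$ |
|---|---|---|---|
| Pan and Xiao, as stated | $m^{-\frac{b\theta}{2(1+\theta)}}$ | $\sqrt{\log m}\;m^{-\frac\theta{2(1+\theta)}}$ | $\sqrt{\log m}\;m^{-\frac{b\theta}{2br+1}}$ |
| Minimax, $\sigma=1$ | $m^{-\frac{b\theta}{(b+1)(1+\theta)}}$ | $(\frac{\log m}m)^{\frac\theta{2(1+\theta)}}$ | $m^{-\frac\theta{2(1+\theta)}}$ |
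| Minimax, $\sigma=0$ | $m^{-\frac{b\theta}{b+1}}$ | $m^{-\theta/2}+\sqrt{\frac{\log m}m}$ | $m^{-\min\{\frac12,\frac{b\theta}{b+1}\}}$ |

The upper right entry needs a correction. The proof of Proposition 3 in Pan and Xiao (2009) replaces $y$ by $f_\rho(x)$ inside second moments, which omits the noise. For $b>1$ the stated rate is false with noisy outputs (Remark 3).

For $\sigma=0$, where that step is valid, Theorem 1 gives a strictly larger exponent for all $b$ and $r$. Letting $\lambda\downarrow0$ in (1.5) shows that minimal norm interpolation attains it. With noise, Theorem 1 improves the exponent for $b<1$ and the logarithm for $b=1$. Exponential convergence of the marginals is unnecessary, since the rate $i^{-b/(b+1)}$ already gives $\varepsilon=O(\eta_m)$.

In their Remark 2, Pan and Xiao ask for bounds of the form $m^{-\gamma}\log(1/\delta)$ with confidence $1-\delta$. Our next two theorems settle this question.

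**Definition 2.** The *confidence radius* $\mathcal R_\delta(\hat f)$ is the least $t$ such that $P(\|\hat f-f_\rho\|_K>t)\le\delta$ for every model in $\mathcal P_m(1,\varepsilon)$.

Write $\ell=\log(e/\delta)$, and for $m^{-b}\le\delta<1$ put

$$\eta_{m,\delta}=(m^b\delta)^{-\frac1{b+1}},\qquad\omega_{m,\delta}=\begin{cases}\omega_{m/\ell},&b\le1,\\ m^{-1/2},&b>1.\end{cases}$$

**Theorem 2.** *There are constants $c_0,C_0,\delta_0>0$ such that*

$$\inf_{\hat f}\mathcal R_\delta(\hat f)\asymp\begin{cases}\varepsilon^\theta+\omega_{m,\delta}^{\theta/(1+\theta)},&C_0m^{-b}\le\delta\le\delta_0,\\ 1,&0<\delta\le c_0m^{-b}.\end{cases}$$

*The first order is attained by taking medians of estimators (1.1) computed on blocks of the sample.*

**Theorem 3.** *Let $m^{-b}\le\delta<1$, $\zeta=\omega_{m,\delta}+\ell\,\eta_{m,\delta}$ and $\lambda=\zeta^{1/(1+\theta)}$. Then*

$$\mathcal R_\delta(f_{\mathbf z,\lambda})\lesssim\varepsilon^\theta+(\omega_{m,\delta}+\ell\,\eta_{m,\delta})^{\frac\theta{1+\theta}}.$$

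*If $C_0m^{-b}\le\delta\le\delta_0$, then every choice $\hat\lambda>0$, even a data-dependent one, satisfies*

$$\mathcal R_\delta(f_{\mathbf z,\hat\lambda})\gtrsim\varepsilon^\theta+(\omega_{m,\delta}+\eta_{m,\delta})^{\frac\theta{1+\theta}}.$$

For example, let $b>1$, $\varepsilon=0$ and $\delta=m^{-\gamma}$. The iid rate $m^{-(r-1/2)/(2r+1)}$ is achievable, with no logarithmic factor, for all $0<\gamma<b$. Scheme (1.1) achieves it when $\gamma<(b-1)/2$ and loses a power of $m$ when $\gamma>(b-1)/2$.

That iid rate is due to Smale and Zhou (2007). Sun and Wu (2010) carried the integral operator method over to mixing samples, and we do not claim the exponent in expectation for $\sigma=1$, $b\ge1$ as new. Capacity dependent upper bounds were obtained by Sun and Lin (2022) and Tong and Ng (2024) under strong mixing, by Blanchard and Zadorozhnyi (2019) under $\tau$-mixing, and by Kachaiev et al. (2026) for Markov chains with a spectral gap. Low-noise and noise-free rates for independent samples appear in Jun et al. (2019) and Long et al. (2024).

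The closest work on confidence is Lovas and Tukora (2026). They study median-of-means methods under strong mixing and, for $b>1$, obtain failure probability $O((\log m/m)^b)$ at a fixed accuracy. To our knowledge, the sharp dependence on noise level and confidence in Theorems 1–3 is new.

**Remark 1.** Optimality is meant in the capacity independent sense, so the supremum includes the kernel. Our estimators use $r$, $b$, $\sigma$ and $\delta$. The two bounds in Theorem 3 differ by the factor $\ell$ in front of $\eta_{m,\delta}$.

## 2. Separating the drift and approximation errors

Put

$$T_i=T_{\rho_X^{(i)}},\qquad A=\frac1m\sum_iT_i,\qquad T_{\mathbf x}=\frac1m\sum_iK_{x_i}\otimes K_{x_i},\qquad\Xi=\frac1m\sum_i(y_i-f_\rho(x_i))K_{x_i}.$$

The operators lie between $0$ and $I$. If $\|f\|_K\le1$, then (1.2) gives $\|f^2\|_{C^s}\le1+2\kappa_s$. Since $\langle T_\nu f,f\rangle_K=\int f^2d\nu$, we obtain

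$$\|A-T\|\le\frac1m\sum_i\|T_i-T\|\le(1+2\kappa_s)\varepsilon.\tag{2.1}$$

We cut the spectrum of $A$ at a level $t$ that may exceed $\lambda$. Define

$$g_t=A^{\theta-1}\mathbf 1_{(t,\infty)}(A)h,\qquad\text{so that }\|g_t\|_K\le t^{\theta-1}.$$

**Proposition 1.** *For $t\ge\lambda>0$,*

$$\|f_{\mathbf z,\lambda}-f_\rho\|_K\le((1+2\kappa_s)\varepsilon)^\theta+2t^\theta+\|(T_{\mathbf x}-A)g_t\|_K+\|(T_{\mathbf x}+\lambda)^{-1}\Xi\|_K.$$

**Proof.** The normal equation for (1.1) gives

$$f_{\mathbf z,\lambda}-f_\rho=-\lambda(T_{\mathbf x}+\lambda)^{-1}f_\rho+(T_{\mathbf x}+\lambda)^{-1}\Xi.\tag{2.2}$$

Write

$$f_\rho=(T^\theta-A^\theta)h+A^\theta\mathbf 1_{[0,t]}(A)h+T_{\mathbf x}g_t+(A-T_{\mathbf x})g_t.$$

By the Löwner–Heinz inequality, $T^\theta\le(A+\|T-A\|)^\theta\le A^\theta+\|T-A\|^\theta$, and the same holds with $T$ and $A$ exchanged. Hence $\|T^\theta-A^\theta\|\le\|T-A\|^\theta$.

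The second summand has norm at most $t^\theta$. The operator $\lambda(T_{\mathbf x}+\lambda)^{-1}$ is a contraction, and it maps $T_{\mathbf x}g_t$ to a vector of norm at most $\lambda\|g_t\|_K\le t^\theta$. Now use (2.1). □

## 3. Controlling the sample error

We use the inequality of Dehling and Philipp (1982), also stated as Lemma 1 in Pan and Xiao (2009).

**Lemma 1.** *Let $Y,Y'$ take values in a separable Hilbert space, and let $\alpha$ be the strong mixing coefficient of the $\sigma$-fields they generate. If $p,p',p''\in[1,\infty]$ and $1/p+1/p'+1/p''=1$, then*

$$|\mathbb E\langle Y,Y'\rangle-\langle\mathbb EY,\mathbb EY'\rangle|\le15\,\alpha^{1/p''}\|Y\|_p\|Y'\|_{p'}.$$

### 3.1. A deviation inequality

Part (b) of the next lemma is a Hilbert space counterpart of the Fuk–Nagaev inequality of Rio (2017, Chapter 6). Approximating block sums by martingales is a known technique; see Dedecker and Merlevède (2007). The feature we need is that $\ell$ multiplies only the weak variance $W$.

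**Lemma 2.** *Let $\xi_i$ be centered functions of $z_i$ with values in a separable Hilbert space and $\|\xi_i\|\le G$. Split $\{1,\dots,m\}$ into consecutive blocks $I_j$ of length $q$, the last possibly shorter. Put*

$$U_j=\sum_{i\in I_j}\xi_i,\qquad S=\sum_jU_j,\qquad V=\sum_j\mathbb E\|U_j\|^2,\qquad W=\sum_j\|\mathbb E(U_j\otimes U_j)\|\le V.$$

*(a) We have $\mathbb E\|S\|\le\sqrt{2V}+15Gm\alpha(q)$.*

*(b) If $0<\delta<1$ and $m\alpha(q)\le aq\delta$, then with confidence $1-\delta/2$,*

$$\|S\|\lesssim\sqrt V+\sqrt{W\ell}+Gq\ell.$$

**Proof.** Let $\mathbb E_j$ denote conditional expectation given the observations in $I_1,\dots,I_{j-2}$. Let $Y$ be a bounded Hilbert-valued function of the observations in $I_j$. Applying Lemma 1 to $Y$ and the unit vector in the direction of $\mathbb E_jY-\mathbb EY$ gives

$$\mathbb E\|\mathbb E_jY-\mathbb EY\|\le15\alpha(q)\|Y\|_\infty.\tag{3.1}$$

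Set $D_j=U_j-\mathbb E_jU_j$ and $M_j=D_j+D_{j-2}+\cdots$, with $M_{-1}=M_0=0$. Along each parity $M_j$ is a martingale, and $\mathbb E\|D_j\|^2\le\mathbb E\|U_j\|^2$. Together with (3.1) for $Y=U_j$, this proves (a).

For (b), let $B=Gq$. Apply (3.1) to $U_j/B$, to $\|U_j\|^2/B^2$, and to the Hilbert–Schmidt operator $U_j\otimes U_j/B^2$. Each has norm at most $|I_j|/q$. The sum of all these conditional deviations therefore has mean at most $45m\alpha(q)/q\le45a\delta$. By Markov's inequality, on an event $\Omega$ of probability at least $1-\delta/4$ we have $\sum_j\|\mathbb E_jU_j\|\le180aB$ and

$$\sum_j\mathbb E_j\|U_j\|^2\le v:=V+180aB^2,\qquad\sum_j\|\mathbb E_j(U_j\otimes U_j)\|\le w:=W+180aB^2.\tag{3.2}$$

Restrict now to indices of one parity, and put $t=C(\sqrt v+\sqrt{w\ell}+B\ell)$ with $C\ge1$. Let $\chi_j$ indicate the event that $\|M_i\|\le t$ for all $i<j$ and that both inequalities (3.2) hold for the partial sums over $i\le j$. This indicator is predictable, so

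$$H_j=\chi_j\big(2\langle M_{j-2},D_j\rangle+\|D_j\|^2-\mathbb E_j\|D_j\|^2\big)$$

are real martingale differences. Since $\|D_j\|\le2B$,

$$|H_j|\le c_1:=4tB+4B^2,\qquad\sum_j\mathbb E_jH_j^2\le c_2:=8t^2w+8B^2v.$$

Under these two bounds, the inequality of Freedman (1975) gives $\sum_jH_j\le\sqrt{2c_2x}+2c_1x$ with probability at least $1-e^{-x}$. Take $x=\log(8/\delta)\le3\ell$. For a large absolute constant $C$, this upper bound is at most $t^2-v$.

On the other hand, suppose that $\Omega$ occurs and $j$ is the first index with $\|M_j\|>t$. Then

$$\sum_iH_i=\|M_j\|^2-\sum_{i\le j}\mathbb E_i\|D_i\|^2>t^2-v.$$

So this happens with probability at most $\delta/8$ for each parity. With confidence $1-\delta/2$ we conclude that $\|S\|\le2t+180aB$. □

Put $\alpha_0=1$, $\alpha_k=ak^{-b}$ for $k\ge1$, and $\phi_q(u)=\sum_{k=0}^{q-1}\min\{u,\alpha_k\}$. Splitting the sum at $k=u^{-1/b}$ shows that, for $0<u\le2$,

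$$\phi_q(u)\lesssim\begin{cases}q^{1-b},&b<1,\\1+\log_+(qu),&b=1,\\u^{1-1/b},&b>1.\end{cases}\tag{3.3}$$

By Lemma 1 we always have

$$V\lesssim G^2m\,\phi_q(1).\tag{3.4}$$

### 3.2. Bounds in expectation

**Proposition 2.** *We have $\mathbb E\|\Xi\|_K\lesssim\sigma\omega_m$. For $t\ge\eta_m$,*

$$\mathbb E\|(T_{\mathbf x}-A)g_t\|_K\lesssim t^\theta+\omega_m.$$

**Proof.** Take $q=\lceil m^{1/(b+1)}\rceil$. Then $\alpha(q)\le a\eta_m$ and $\phi_q(1)/m\lesssim\omega_m^2$. The first claim follows from Lemma 2(a) and (3.4).

For the second, let $\xi_i=g_t(x_i)K_{x_i}-T_ig_t$. We may take $G=2t^{\theta-1}$, so $G\alpha(q)\lesssim t^\theta$. It remains to show that $V/m^2\lesssim\eta_m^{2\theta}+\omega_m^2$.

We split $g_t$ differently at each lag $k$. Write $g_t=g'+g''$ with $g'=\mathbf 1_{(\alpha_k,\infty)}(A)g_t$. Apply Lemma 1 to the four resulting covariances, with exponent $\infty$ for $g'$ and exponent $2$ for $g''$. This gives

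$$|\mathbb E\langle\xi_i,\xi_{i+k}\rangle|\le15\,d_id_{i+k},\qquad d_i=\sqrt{\alpha_k}\,\|g'\|_K+\langle T_ig'',g''\rangle_K^{1/2}.$$

Furthermore,

$$\sum_id_id_{i+k}\le\sum_{i=1}^md_i^2\le2m\big(\alpha_k\|g'\|_K^2+\langle Ag'',g''\rangle_K\big)=2m\langle\min\{A,\alpha_k\}g_t,g_t\rangle_K.$$

Summing over $0\le k<q$ yields

$$\frac V{m^2}\le\frac{60}m\langle\phi_q(A)g_t,g_t\rangle_K\le\frac{60}m\sup_{\eta_m\le u\le1}u^{2\theta-2}\phi_q(u).$$

We estimate the right side by (3.3).

- If $b<1$, it is $\lesssim\eta_m^{2\theta-2}q^{1-b}/m\lesssim\eta_m^{2\theta}$.
- If $b>1$, it is $\lesssim m^{-1}\max\{1,\eta_m^{2\theta-1-1/b}\}=\max\{\omega_m^2,\eta_m^{2\theta}\}$.
- If $b=1$, put $u=\eta_mx$. The bound becomes a constant times $\eta_m^{2\theta}\sup_{1\le x\le\sqrt m}x^{2\theta-2}\log(2ex)$. This is $\lesssim\eta_m^{2\theta}$ for $\theta<1$ and $\lesssim\omega_m^2$ for $\theta=1$. □

### 3.3. Bounds with confidence

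**Proposition 3.** *Let $\delta,\zeta,\lambda$ be as in Theorem 3, and suppose $\zeta\le1$. With confidence $1-\delta$,*

$$\|T_{\mathbf x}-A\|\lesssim\lambda,\qquad\|(T_{\mathbf x}+\lambda)^{-1}\Xi\|_K\lesssim\lambda^\theta+\varepsilon^\theta.$$

**Proof.** Take $q=\lceil(m/\delta)^{1/(b+1)}\rceil\le m$. Then $m\alpha(q)\le aq\delta$ and $q/m\le2\eta_{m,\delta}$. Also $\ell\le1+b\log m$. Whenever $G\le2$, Lemma 2(b) and (3.4) give, with confidence $1-\delta/2$,

$$\frac{\|S\|}m\lesssim\sqrt{\frac{\ell\phi_q(1)}m}+\ell\,\eta_{m,\delta}\lesssim\begin{cases}\zeta,&b\le1,\\ \zeta+\sqrt{\ell/m},&b>1.\end{cases}\tag{3.5}$$

Here we used $q^{1-b}/m\le(q/m)^2$ for $b<1$, and $\log(em)\le2\log(em/\ell)$ for $b=1$. Note that $\zeta=\lambda^{1+\theta}\le\lambda\le1$. For $b>1$ we have $\lambda\ge m^{-1/(2+2\theta)}$, and hence

$$\lambda^{-1}\sqrt{\ell/m}\le\sqrt\ell\,m^{-\theta/4}\lesssim m^{-\theta/8}.\tag{3.6}$$

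The first claim follows by applying (3.5) to the Hilbert–Schmidt operators $K_{x_i}\otimes K_{x_i}-T_i$.

On that event, $\|(T_{\mathbf x}+\lambda)^{-1}(A+\lambda)\|\le1+\|T_{\mathbf x}-A\|/\lambda\lesssim1$. Put $R=\lambda(A+\lambda)^{-1}$. It now suffices to show, with confidence $1-\delta/2$, that

$$\lambda^{-1}\|R\,\Xi\|_K\lesssim\lambda^\theta+\varepsilon^\theta.$$

Take $\xi_i=(y_i-f_\rho(x_i))RK_{x_i}$. If $b\le1$, or if $\lambda+\varepsilon>m^{-1/8}$, the bound follows from (3.5) and (3.6).

In the remaining case we use the weak variance. Since $\|RAR\|\le\lambda$, every unit vector $f$ satisfies

$$\mathbb E\langle\xi_i,f\rangle^2\le\langle T_iRf,Rf\rangle\le u_i:=\lambda+\|T_i-A\|\le2.$$

By the Cauchy–Schwarz inequality and Lemma 1,

$$|\mathbb E\langle\xi_i,f\rangle\langle\xi_{i+k},f\rangle|\le\min\{\sqrt{u_iu_{i+k}},15\alpha_k\}\le15\big(\min\{u_i,\alpha_k\}+\min\{u_{i+k},\alpha_k\}\big).$$

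Using (3.3), concavity and (2.1), we get

$$W\lesssim\sum_i\phi_q(u_i)\lesssim m(\lambda+\varepsilon)^{1-1/b}\lesssim m/\ell.$$

Since $V\lesssim m$, Lemma 2(b) gives $\|R\,\Xi\|_K\lesssim m^{-1/2}+\ell\,\eta_{m,\delta}=\lambda^{1+\theta}$. □

## 4. Deriving the upper bounds

**Proof of the upper bound in Theorem 1.** Apply Propositions 1 and 2 with $t=\lambda+\eta_m$, and use $\|(T_{\mathbf x}+\lambda)^{-1}\|\le1/\lambda$. This gives (1.5). The stated $\lambda$ makes its right side $\lesssim\Psi(m,\sigma,\varepsilon)$. □

**Proof of the upper bound in Theorem 3.** If $\zeta>1$, then $\lambda>1$ and the error is at most $2$ by (2.2). Otherwise apply Proposition 1 with $t=\lambda$, Proposition 3, and $\|g_\lambda\|_K\le\lambda^{\theta-1}$. □

For Theorem 2 we use the metric median of Nemirovsky and Yudin (1983), in the form given by Hsu and Sabato (2016).

Let $2k\le m$ and $n=\lfloor m/(2k)\rfloor\ge m/(4k)$. Apply a base estimator to each block $\{(2j-2)n+1,\dots,(2j-1)n\}$, $j\le k$, and call the results $\hat f_1,\dots,\hat f_k$. Among closed balls centered at one of these points and containing more than $k/2$ of them, choose one of least radius. Its center is the *$k$-median*.

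**Lemma 3.** *Suppose the base estimator has error at most $t$ with confidence $1-\pi$ on $\mathcal P_n(\sigma,32\varepsilon)$. Then on $\mathcal P_m(\sigma,\varepsilon)$ the $k$-median has error at most $3t$, except with probability at most*

$$2^k\pi^{k/4}+16an^{-b}.$$

**Proof.** If more than half of the $\hat f_j$ lie within $t$ of $f_\rho$, the chosen ball has radius at most $2t$ and contains one of them. The error is then at most $3t$.

The average drifts of the blocks sum to at most $4k\varepsilon$, so at most $k/8$ of them exceed $32\varepsilon$. Let $B_j$ indicate that block $j$ has average drift at most $32\varepsilon$ and $\|\hat f_j-f_\rho\|_K>t$. Then $\mathbb EB_j\le\pi$, and failure requires $\sum_jB_j\ge3k/8$.

Put $P_j=P(B_j=1\mid B_1,\dots,B_{j-1})$. The definition of $\alpha$ gives $\mathbb E|P_j-\mathbb EB_j|\le2\alpha(n)$. With independent uniform variables $V_j$ on $[0,1]$, realize the sequence recursively as $B_j=\mathbf 1\{V_j\le P_j\}$, and set $B_j^*=\mathbf 1\{V_j\le\mathbb EB_j\}$.

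The $B_j^*$ are independent, so $P(\sum_jB_j^*\ge k/4)\le2^k\pi^{k/4}$. By Markov's inequality, $P(\sum_j|B_j-B_j^*|\ge k/8)\le16\alpha(n)$. □

**Proof of the upper bounds in Theorem 2.** The zero estimator always has error at most $1$. Now let $C_0m^{-b}\le\delta<1$. Since $m^b>C_0$, we may assume that $m$ is large by taking $C_0$ large.

*Case $b>1$.* As base estimator take that of Theorem 3 with failure probability $\pi=n^{-(b-1)/4}$. Then $\eta_{n,\pi}=n^{-(3b+1)/(4b+4)}$, and this exponent exceeds $1/2$. So the base error is $\lesssim\varepsilon^\theta+n^{-\theta/(2+2\theta)}$. With the constant $k=\lceil16b/(b-1)\rceil$, the failure probability in Lemma 3 is at most $(2^k+16a)n^{-b}\le C_0m^{-b}$.

*Case $b\le1$.* We take medians twice. By Theorem 1 and Markov's inequality, scheme (1.1) on $n$ observations has error $\lesssim\Psi(n,\sigma,\varepsilon)$ with confidence $1-2^{-12}$. Given $m^{-b/2}\le\delta'<1$, its $k$-median with $k=\lceil\log(e/\delta')\rceil$ fails with probability at most

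$$4^{-k}+16a(4k/m)^b\le\delta'$$

for large $m$. Its error is $\lesssim\Psi(m/\log(e/\delta'),\sigma,\varepsilon)$.

Use this estimator as the base of an $8$-median, with $n=\lfloor m/16\rfloor$ and $\delta'=\sqrt\delta/32$. For large $C_0$ we have $\delta'\ge n^{-b/2}$, as required, and the failure probability is at most $\delta/4+16an^{-b}\le\delta$. The error is

$$\lesssim\Psi(m/\ell,\sigma,\varepsilon).\tag{4.1}$$

For $\sigma=1$ this is the asserted bound. □

**Remark 2.** The proof of (4.1) applies to every $b>0$ and $0\le\sigma\le1$. Thus the rate of Theorem 1 holds with confidence $1-\delta$ at every noise level, with $m$ replaced by $m/\ell$, whenever $\delta\ge C_0m^{-b}$.

## 5. Proving the lower bounds

We use finite spaces $X$. Each point $x$ is assigned a Euclidean vector $\Phi(x)$ of norm at most $1$. We put $K(x,u)=\langle\Phi(x),\Phi(u)\rangle$ and identify $\mathcal H_K$ with the span of these vectors. A suitable multiple of the discrete metric gives (1.2).

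There is always a point $o$ with $\Phi(o)=0$. Vectors written $e$, $e_l$ or $e_{jl}$ are orthonormal. The *two-point space* is $\{o,u\}$ with $\Phi(u)=e$. We write $[z]$ for the point mass at $z$. At points that are never sampled we take $\rho_x=[f_\rho(x)]$.

### 5.1. A process with many time scales

Chains with long holding times are classical extremal examples for mixing inequalities (Doukhan et al., 1994). We superpose such chains over dyadic scales.

Put $p_j=c_*2^{-jb}$ for $j\ge0$, where $c_*\le2^{-b-3}$ is a positive constant small enough that

$$\sum_{j\ge0}p_j\le\frac12,\qquad2\sum_{j\ge0}p_je^{-k2^{-j}}\le ak^{-b}\quad(k\ge1).$$

This is possible because $\sum_j(k2^{-j})^be^{-k2^{-j}}$ is bounded in $k$.

Let $Q_0,\dots,Q_J$ be finitely supported probability measures on $X\times\mathbb R$. Any $Q_j$ left unspecified equals $[(o,0)]$. Add an idle state $\dagger$ and put $\pi_j=(1-p_j)[\dagger]+p_jQ_j$.

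Run $J+1$ independent chains. Chain $j$ starts from $\pi_j$. At each step it is redrawn from $\pi_j$ with probability $2^{-j}$, and otherwise it stays put. Let $z_i$ be the state at time $i$ of the non-idle chain of largest index, or $(o,0)$ if all chains are idle. Set

$$w_j=p_j\prod_{j<l\le J}(1-p_l)\in[p_j/2,p_j],\qquad n_j=2c_*m2^{-j(b+1)}.$$

**Lemma 4.** *The process is stationary, has marginal $\sum_jw_jQ_j+(1-\sum_jw_j)[(o,0)]$, and satisfies $\alpha(k)\le ak^{-b}$. If $2^J\le m$, the expected number of draws from $Q_j$ up to time $m$ is at most $n_j$, and the sample laws for two families $(Q_j)$ and $(Q_j')$ satisfy*

$$\mathrm{KL}(P\|P')\le\sum_jn_j\,\mathrm{KL}(Q_j\|Q_j').$$

**Proof.** Stationarity and the marginal are immediate. After $k$ steps from a state $y$, chain $j$ is at total variation distance $(1-2^{-j})^k(1-\pi_j(\{y\}))$ from $\pi_j$. Averaging over $y\sim\pi_j$ gives at most $2p_je^{-k2^{-j}}$. By independence and the Markov property, the sum of these quantities bounds $\alpha(k)$.

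The expected number of draws from $Q_j$ is $p_j(1+(m-1)2^{-j})\le n_j$. The redrawing times and the idle indicators have a law that does not depend on the $Q_j$. Given them, the sample is a function of independent draws from the $Q_j$. The chain rule and the data processing inequality give the last claim. □

We take $\rho_X$ to be the input marginal, so these processes have no drift. Put $J_n=\lfloor(\log_2n)/(b+1)\rfloor$. Then

$$2^{-bJ_n}\asymp\eta_n,\qquad\frac1n\sum_{j=0}^{J_n}2^{j(1-b)}\asymp\omega_n^2,\qquad2c_*\le n_{J_m}\le\frac12.\tag{5.1}$$

We also need standard testing bounds; see Tsybakov (2009, Chapter 2).

**Lemma 5.** *Consider models indexed by sign vectors $\tau$, with targets $f_\tau=f_0+\sum_l\tau_l\Delta_le_l$, where $\Delta_l>0$. Put $\Delta^2=\sum_l\Delta_l^2$, and let $\hat f$ be any estimator.*

*(a) If changing one sign changes the sample law by at most $1/2$ in total variation, then $P_\tau(\|\hat f-f_\tau\|_K\ge\Delta/3)\ge1/8$ for some $\tau$.*

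*(b) If there is a single sign and $\mathrm{KL}(P_+\|P_-)\le x$, then $P_\tau(\|\hat f-f_\tau\|_K\ge\Delta)\ge e^{-x}/4$ for some $\tau$.*

**Proof.** Let $\hat\tau_l$ be the sign of $\langle\hat f-f_0,e_l\rangle$, and put $H=\sum_l\Delta_l^2\mathbf 1\{\hat\tau_l\ne\tau_l\}$. Then $H\le\min\{\Delta^2,\|\hat f-f_\tau\|_K^2\}$.

In (a), take $\tau$ uniform. Each sign is misjudged with probability at least $1/4$. Hence $\mathbb EH\ge\Delta^2/4$ and $P(H\ge\Delta^2/9)\ge1/4-1/9>1/8$.

In (b), the two error probabilities sum to at least $e^{-x}/2$ by the Bretagnolle–Huber inequality. □

### 5.2. Lower bounds for all estimators

**Proof of the lower bound in Theorem 1.** We treat the four terms of $\Psi$ separately. In each case Lemma 5(a) gives an error of the required order with probability at least $1/8$. The first three constructions have no noise.

*The term $\varepsilon^\theta$.* On the two-point space take $z_i=(o,0)$ for all $i\le m$, $\rho_X(\{u\})=\varepsilon/2$ and $f_\pm=\pm(\varepsilon/2)^\theta e$. Conditions (1.3) and (1.4) hold, and the two sample laws coincide.

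*The term $\eta_m^\theta$.* On the two-point space take $J=J_m$ and $Q_J=[(u,\pm w_J^\theta)]$. Then $T=w_JI$ and $f_\pm=\pm w_J^\theta e$. The sample laws differ by at most $n_J\le1/2$ in total variation, and $w_J\asymp\eta_m$.

*The term $\omega_m$.* Take $J=J_m$ and $N_j=\lceil2n_j\rceil$. By (5.1), $N_j\asymp n_j$ for $j\le J$. Use points $(j,l,\pm)$, for $j\le J$ and $1\le l\le N_j$, with $\Phi(j,l,\pm)=(e\pm e_{jl})/\sqrt2$. Under $Q_j$, let $x$ be uniform on the points $(j,l,\tau_{jl})$ and let $y=f_\tau(x)$, where

$$f_\tau=Te=\frac12\sum_jw_j\Big(e+\frac1{N_j}\sum_l\tau_{jl}e_{jl}\Big).$$

Condition (1.4) holds with $h=T^{1-\theta}e$.

The output at $(j,l,\tau_{jl})$ is $2^{-3/2}(\sum_iw_i+w_j/N_j)$, which does not depend on $\tau$. Changing $\tau_{jl}$ therefore affects the sample only if the pair $(j,l)$ is drawn. This has probability at most $n_j/N_j\le1/2$. By (5.1),

$$\Delta^2=\sum_j\frac{w_j^2}{4N_j}\asymp\omega_m^2.$$

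*The noise term.* For later use we allow any parameter $\ell\in[1,m]$; here only $\ell=1$ is needed. Put $n=m/\ell$ and $p_*=(\sigma\omega_n)^{1/(1+\theta)}\le1$. We may assume $p_*\ge\eta_n$, since otherwise the second construction suffices.

Choose integers $0\le j_0\le J$ and $N\ge1$ with $N2^{J(b+1)}\le n$. Use points $u_1,\dots,u_N$ with $\Phi(u_l)=e_l$. For $0<\beta\le1/2$ and $j_0\le j\le J$, put

$$\Sigma=\sum_{i=j_0}^J2^{i(1-b)},\qquad\gamma_j=\beta\,2^j\sqrt{\frac N{n\Sigma}}.$$

Since $\Sigma\ge2^{j(1-b)}$, we have $\gamma_j\le\beta$. Under $Q_j$, $j_0\le j\le J$, let $x$ be uniform on the $u_l$, and let $y=\pm\sigma/2$ have conditional mean $\tau_l\gamma_j\sigma/2$ at $u_l$. The noise is then bounded by $\sigma$.

Changing one sign moves $Q_j$ by a divergence of $N^{-1}\gamma_j\log\frac{1+\gamma_j}{1-\gamma_j}\le4\gamma_j^2/N$. By Lemma 4, the corresponding sample laws satisfy

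$$\mathrm{KL}\le\sum_j\frac{4n_j\gamma_j^2}N=8c_*\beta^2\ell\le\frac\ell2.\tag{5.2}$$

Each $u_l$ has mass $p=N^{-1}\sum_{j=j_0}^Jw_j\asymp2^{-j_0b}/N$. Thus $T=pI$ and

$$f_\tau=\frac\sigma{2Np}\Big(\sum_{j=j_0}^Jw_j\gamma_j\Big)\sum_l\tau_le_l,\qquad\Delta=\|f_\tau\|_K\asymp\frac{\beta\sigma}p\sqrt{\frac\Sigma n}.$$

The regularity condition reads $\Delta\le p^\theta$. With the largest admissible $\beta$ we get

$$\Delta\asymp\min\Big\{p^\theta,\frac\sigma p\sqrt{\frac\Sigma n}\Big\}.$$

Hence $\Delta\gtrsim p_*^\theta$ provided that $p\asymp p_*$ and $\Sigma/n\gtrsim\omega_n^2$. Both conditions hold for the following choices.

1. Suppose $b<1$, or $b=\sigma=1$. Take $N=1$, $J=J_n$ and $j_0=\lfloor b^{-1}\log_2(1/p_*)\rfloor\le J$. For $b<1$, the last term of $\Sigma$ suffices. For $b=\sigma=1$ we have $p_*\ge n^{-1/(2+2\theta)}$, so
$$\Sigma=J-j_0+1\ge\max\Big\{1,\frac{\theta\log_2n}{2+2\theta}\Big\}.$$
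2. Suppose $b\ge1$. Take $j_0=0$, $N=\lfloor1/p_*\rfloor$ and $J=J_{n/N}$. Then $n/N\ge n^{1/(b+1)}$. So $\Sigma\ge1$, and $\Sigma\gtrsim\log(en)$ when $b=1$.

For $\ell=1$, (5.2) and Pinsker's inequality verify the hypothesis of Lemma 5(a). □

**Proof of the lower bounds in Theorem 2.** Take $C_0\ge1$ and $\delta_0<1/(16e)$. The preceding bounds hold with probability at least $1/8>\delta$. They give the term $\varepsilon^\theta$, and the whole first lower bound when $b>1$.

For $b\le1$, use choice 1 with $\sigma=1$ and $\ell=\log(e/\delta)\le m$. Here $p_*\ge\omega_n\ge\eta_n$ automatically. By (5.2) and Lemma 5(b), the error is $\gtrsim\omega_{m/\ell}^{\theta/(1+\theta)}$ with probability at least $\frac14\sqrt{\delta/e}>\delta$.

For the second range, use the two-point space with $2m\le2^J<4m$ and $Q_0=[(u,\pm w_0^\theta)]$. The targets are $\pm w_0^\theta e$, and $w_0\ge c_*/2$. With probability at least $p_J/2\gtrsim m^{-b}$, chain $J$ starts non-idle and is not redrawn up to time $m$. All observations then equal $(o,0)$. On this sample any estimator errs by at least $w_0^\theta$ for one of the two signs. It remains to take $c_0$ small. □

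### 5.3. Lower bound for the regularization scheme

**Proof of the lower bound in Theorem 3.** By Theorem 2, only the term $\eta_{m,\delta}$ needs proof.

Let $J$ be the largest integer with $n_J\ge44\delta$, and put $L=2^J$. Then $n_J<44\cdot2^{b+1}\delta$ and $L/m\asymp\eta_{m,\delta}$. After decreasing $\delta_0$ and increasing $C_0$, we have $J\ge1$, $n_J\le c_*^2/16$ and $L\le m/2$. Set

$$\vartheta=(L/m)^{\frac1{1+\theta}},\qquad p=w_0\vartheta,\qquad\gamma=w_0\vartheta^\theta/8.$$

On the two-point space take

$$Q_0=\vartheta[(u,\gamma)]+(1-\vartheta)[(o,0)],\qquad Q_J=[(u,-\tfrac12)].$$

Since $w_J\le n_JL/(2m)\le w_0^2L/(8m)=p\gamma$, we have

$$f_\rho(u)=\frac{p\gamma-w_J/2}{p+w_J}\in[\gamma/4,\gamma].$$

Also $T=(p+w_J)I$ and $\gamma\le p^\theta$, so the model belongs to $\mathcal P_m(1,0)$.

With probability at least $1-e^{-n_J/4}\ge n_J/8$, chain $J$ makes a draw from $Q_J$ at some time in $[2,m-L+1]$. Given the first such time, it stays put for the next $L-1$ steps with probability at least $1/e$. This produces $L$ observations equal to $(u,-\frac12)$.

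Independently, chain $0$ occupies $(u,\gamma)$ at most $4mp$ times with probability at least $1/2$, because the expected number of such times is $mp_0\vartheta\le2mp$. The positive outputs then sum to at most $4mp\gamma\le L/2$.

So with probability at least $n_J/(16e)>\delta$ we have, for all $\lambda>0$ simultaneously,

$$f_{\mathbf z,\lambda}(u)=\frac{\sum_{i:x_i=u}y_i}{\#\{i:x_i=u\}+m\lambda}\le0.$$

The error is then at least $\gamma/4\asymp\eta_{m,\delta}^{\theta/(1+\theta)}$. □

**Remark 3.** For $b>1$, Pan and Xiao (2009) state the rate $\sqrt{\log m}\,\lambda^\theta$ with $\lambda=m^{-b/(2br+1)}$. This fails for a single iid model.

Fix $0<\gamma<(b-1)/(4br+2)$; constants in this remark may depend on $\gamma$. Let $X=\{0,1,2,\dots\}$, $k_0=0$ and $k_j=j^{-\gamma}$ for $j\ge1$. Put $K(i,j)=k_j\mathbf 1\{i=j\}$ and $d(i,j)=\max\{k_i,k_j\}^{1/(2s)}$ for $i\ne j$. Then $X$ is compact and (1.2) holds with $\kappa_s=\sqrt2$, which implies their kernel condition. Let $\rho_X(\{j\})\propto j^{-1-\gamma}$ for $j\ge1$, and let the outputs be independent fair signs, so that $f_\rho=0$.

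Let $N$ count the points of $(m,2m]$ that are observed exactly once. Then $\mathbb EN\asymp m^{1-\gamma}$. As $N$ is bounded by a binomial variable with mean of the same order, $\mathbb EN^2\lesssim m^{2-2\gamma}$. Hölder's inequality gives

$$\mathbb E\sqrt N\ge(\mathbb EN)^{3/2}(\mathbb EN^2)^{-1/2}\gtrsim m^{(1-\gamma)/2}.$$

Each such point $j$ contributes $k_j/(k_j+m\lambda)^2$ to $\|f_{\mathbf z,\lambda}\|_K^2$. Since $m\lambda\ge1$,

$$\mathbb E\|f_{\mathbf z,\lambda}-f_\rho\|_K\gtrsim\frac{m^{-1/2-\gamma}}\lambda=\lambda^\theta\,m^{\frac{b-1}{4br+2}-\gamma},$$

which exceeds the stated rate by a power of $m$.
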